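\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Segmentation via Certified Pruning of Energy Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time series can be segmented by choosing the change points that make neighboring segments as different as possible. When the difference is measured by the energy statistic, each term of the objective involves three consecutive change points. The known exact search then takes $\mathcal O(KT^3)$ operations to place up to $K$ change points among $T$ observations, so existing procedures approximate the statistic, the search, or both. We present a pruned search that uses the complete statistic and returns an exact maximizer, for every $k\le K$, on every input. Suppose that the observations are independent, have fixed dimension, and change distribution $k_0$ times. Suppose also that their moments of each order are uniformly bounded and that their densities are bounded below on a common ball. Then for any $\varepsilon>0$ the expected number of operations is $\mathcal O((k_0+1)KT^{2+\varepsilon})$, whatever the sizes and locations of the changes.

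Under the same assumptions the method solves the kernel change point problem with the energy kernel, for all $k\le K$, in $\mathcal O(T^2\log T+(k_0+1)KT^{1+\varepsilon})$ expected operations. We also show that for arbitrary data of dimension $T$, maximizing the first objective with five change points is at least as hard as finding a maximum weight triangle in a graph with $\Theta(T)$ vertices.
\end{abstract}

\section{Introduction}\label{intro}
Long records in climatology, finance and genomics are rarely described by a single distribution. Change point analysis divides such a record into stretches that are. A method for doing so consists of an objective, which scores a segmentation, and a search, which tries to optimize the score. This paper concerns the cost of carrying out the search exactly when the objective is nonparametric.

Let $Z_1,\dots,Z_T\in\mathbb R^d$ be independent observations whose distribution changes at $k_0\ge0$ unknown times. Fix $\alpha\in(0,2)$ and write $\Delta_{ij}=|Z_i-Z_j|^\alpha$. For $r<s<t$ put $m=s-r$ and $n=t-s$. The energy statistic of Sz\'ekely and Rizzo (2005), in its unbiased form, compares the segments $(r,s]$ and $(s,t]$ through
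\[
\widehat{\mathcal E}(r,s,t)=\frac2{mn}\sum_{r<i\le s<j\le t}\Delta_{ij}-\binom m2^{-1}\sum_{r<i<j\le s}\Delta_{ij}-\binom n2^{-1}\sum_{s<i<j\le t}\Delta_{ij}.
\]
Its population version is zero only when the two distributions agree. Given $p\in\{1,2\}$ and a minimum segment length $\delta\ge2$, we study
\begin{equation}\label{obj}
\widehat G(k)=\max\sum_{j=1}^kR(\tau_{j-1},\tau_j,\tau_{j+1}),\qquad R(r,s,t)=\frac{mn}{(m+n)^p}\,\widehat{\mathcal E}(r,s,t).
\end{equation}
The maximum is over $0=\tau_0<\tau_1<\dots<\tau_{k+1}=T$ with all gaps at least $\delta$. The case $p=1$ is the objective of the agglomerative method of Matteson and James (2014). The case $p=2$ is the objective behind the e-cp3o procedure of James and Matteson (2015); see also Zhang, James and Matteson (2017).

Most work on exact search concerns objectives that add up the costs of single segments. Dynamic programming optimizes these in quadratic time (Jackson et al., 2005). The PELT algorithm of Killick, Fearnhead and Eckley (2012) has linear expected cost when changes occur at a positive rate. Stronger pruning rules for parametric costs are given by Rigaill (2015), by Pishchagina, Rigaill and Runge (2023), and by Runge, Truong and Quern\'e (2025). The main nonparametric objective of this type is the kernel criterion of Arlot, Celisse and Harchaoui (2019). For the energy kernel (Sejdinovic et al., 2013) it is
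\begin{equation}\label{kcp}
\min\ \sum_{j=1}^{k+1}\frac{S(\tau_{j-1},\tau_j)}{\tau_j-\tau_{j-1}},\qquad S(a,b)=\sum_{a<i<j\le b}\Delta_{ij},
\end{equation}
and it can be solved for all $k\le K$ in $\mathcal O(KT^2)$ operations (Celisse et al., 2018).

Objective \eqref{obj} is harder, because the state of the dynamic program must record two positions. With $V_1(s,t)=R(0,s,t)$ we have
\begin{equation}\label{dp}
V_k(s,t)=\max_{(k-1)\delta\le r\le s-\delta}\ V_{k-1}(r,s)+R(r,s,t),\qquad k\delta\le s\le t-\delta,
\end{equation}
and $\widehat G(k)=\max_sV_k(s,T)$. This takes $\mathcal O(KT^3)$ operations, and we know of no faster exact method. For a related objective on adjacent segments, the exact algorithm of Serre, Ch\'etelat and Lodi (2020) is quartic. Matteson and James (2014) resort to greedy merging. James and Matteson (2015) aim for an exact search at quadratic cost. To reach that cost they use an incomplete version of $\widehat{\mathcal E}$, keep only the best predecessor of each position, and prune by a rule that may err. The next term of the objective depends on the predecessor, so the second step already removes the guarantee of finding a maximizer.

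We show that the complete statistic and an exact search can be combined at nearly quadratic cost. Our pruning rule is certified: it never discards the optimum, and probability affects only the running time. Assume that $d$ is fixed, that the moments of each order are uniformly bounded, and that the distributions have densities bounded below on a common ball. Theorem \ref{main} then solves \eqref{obj} for all $k\le K$ in $\mathcal O((k_0+1)KT^{2+\varepsilon})$ expected operations. When $k_0$ and $K$ are $T^{o(1)}$, this is within an arbitrarily small power of $T$ of the cost of listing the distances. The theorem also solves \eqref{kcp} in $\mathcal O(T^2\log T+(k_0+1)KT^{1+\varepsilon})$ expected operations. No condition is placed on the sizes or spacing of the changes, and $k$ may be smaller or larger than $k_0$.

The central step is to show that few locations come close to attaining the maximum in \eqref{dp}, without knowing anything about $V_{k-1}$. We use the fact that the energy statistic compares means in an infinite dimensional space. There, every stretch of a random walk can be separated from the distant parts of the walk by a hyperplane. The observations after $s$ supply a random direction in that space, and this direction breaks near ties.

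Several ingredients come from other fields. Bounding near ties by a random perturbation is the winner gap method of Beier and V\"ocking (2006). Extreme points of high dimensional random walks, and separating directions built from increments at many scales, appear in Eldan (2014) and Tikhomirov and Youssef (2017). Our data structure adapts the kinetic tournament of Basch, Guibas and Hershberger (1999), and uses the theory of upper envelopes (Sharir and Agarwal, 1995).

Section \ref{sec:prune} describes the search for a general score and gives conditions under which it is fast. Section \ref{sec:energy} verifies these conditions for the energy statistic. Section \ref{sec:hard} treats arbitrary data of high dimension, and Section \ref{sec:concl} concludes. Throughout, an operation is a real arithmetic operation, a comparison, a square root, or the evaluation of one $\Delta_{ij}$. All intervals are intervals of integers, and $|I|$ is the number of elements of $I$.

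\section{Certified Pruning}\label{sec:prune}
For fixed $k$ and $s$, recursion \eqref{dp} is an instance of the following \emph{row problem}. We are given a pivot $s$, an interval $\cR\subset[0,s]$ of candidates, and an interval $\cT\subset[s+2,T]$ of queries, each with at most $L\le T$ elements. We are also given real offsets $V(r)$ and a score $f(r,t)$ that can be evaluated in $\mathcal O(1)$ operations. For every $t\in\cT$ we must find an $r\in\cR$ that maximizes
\[
H(r,t)=V(r)+f(r,t).
\]
When $t$ is understood, we write $n=t-s$, and $N_I=t-\max I$ for an interval $I\subset\cR$. Thus $N_I\ge n$. A dyadic interval is one of the form $[i2^a,(i+1)2^a)$.

\begin{asm}\label{a1}
For each dyadic $J\subset\cT$ with $|J|\ge4$ there are a number $\rho_J$ and functions
\[
f_J(r,t)=\frac{\Pi_{J,r}(t)}{(t-s-1)(t-r)^p},
\]
where $\Pi_{J,r}$ is a polynomial of degree at most $3$, with the following property. For $t\in J$, and for $r,r'$ in any interval $I\subset\cR$,
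\[
\bigl|(f-f_J)(r,t)-(f-f_J)(r',t)\bigr|\le3\rho_J|r-r'|/N_I^p.
\]
Each $\Pi_{J,r}$ can be computed in $\mathcal O(1)$ operations, and all the $\rho_J$ in $\mathcal O(L\log T)$ operations.
\end{asm}
In other words, on $J$ the score is close to a rational function of $t$, and the error varies slowly with the candidate. When $|J|=1$ we put $f_J=f$ and $\rho_J=0$.

Fix $\eta\in(0,1)$, and let $b=\max(4,\lceil T^\eta\rceil)$ and $w_j=b^j$. The \emph{blocks} of level $j$ are obtained by cutting $\cR$, from the left, into intervals of length $w_j$; the last may be shorter. We stop at the first level that has a single block, so there are at most $2+1/\eta$ levels. The children of a block are the blocks of the preceding level that it contains.

A dyadic interval $J\subset\cT$ is admissible at level $j\ge1$ if $|J|=1$, or if
\begin{equation}\label{adm}
|J|\ge4,\qquad w_j|J|\le\min J-s,\qquad\rho_J\le b^3\sqrt{|J|}.
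\end{equation}
The maximal admissible intervals partition $\cT$. We call them the \emph{windows} of level $j$.

Each block $I$ has a \emph{leader} $z_I(t)\in I$ for every query $t$. A block of level $0$ has one element, which is its leader. For a block $I$ and a window $J$ of level $j\ge1$, form the pool
\[
\{z_{I'}(t'):\ I'\text{ a child of }I,\ t'\in J\}.
\]
For $t\in J$, let $z_I(t)$ be the smallest member of the pool that maximizes $V(r)+f_J(r,t)$ over the pool. Finally, put $\Gamma_I(t)=0$ at level $0$, and
\[
\Gamma_I(t)=6b^3\sqrt{nw_j}\,/N_I^p\qquad\text{at level }j\ge1.
\]
A block can be pruned whenever its leader trails some candidate by more than $\Gamma_I(t)$.

\begin{lem}\label{lem:prune}
Under Assumption \ref{a1}, $H(r,t)\le H(z_I(t),t)+\Gamma_I(t)$ for every block $I$, every $r\in I$ and every $t\in\cT$.
\end{lem}
\begin{proof}
Let $I$ have level $j\ge1$, let $I'$ be the child that contains $r$, and let $J$ be the level $j$ window that contains $t$. The leader $z_{I'}(t)$ is in the pool, so its value of $V+f_J$ is at most that of $z_I(t)$. By \eqref{adm} we have $\rho_J\le b^3\sqrt{n/w_j}$. Therefore
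\[
H(z_{I'}(t),t)-H(z_I(t),t)\le3\rho_Jw_j/N_I^p\le3b^3\sqrt{nw_j}\,/N_I^p.
\]
Add these inequalities along the chain of blocks from $I$ down to $\{r\}$. The claim follows because $N_{I'}\ge N_I$ and $\sum_{i\le j}\sqrt{w_i}\le2\sqrt{w_j}$.
\end{proof}

The procedure first computes every $z_I(\cdot)$ as a step function. For each query $t$ it then keeps a priority queue of blocks, with keys $H(z_I(t),t)+\Gamma_I(t)$, starting from the top block. It repeatedly removes a block of largest key. If this block has level $0$, its element is returned. Otherwise the block is \emph{opened}, which means that its children are inserted.

The blocks in the queue always partition $\cR$. By Lemma \ref{lem:prune}, the largest key is at least $\max_rH(r,t)$. Hence the returned candidate is a maximizer, on every input, and each opened block satisfies
\begin{equation}\label{opened}
H(z_I(t),t)\ge\max_{r\in\cR}H(r,t)-\Gamma_I(t).
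\end{equation}

\subsection{Running Time}
Now let the score and the offsets be random. Inequalities in this subsection and in Section \ref{sec:energy} are asserted for sufficiently large $T$. We need two further assumptions.

\begin{asm}\label{a2}
With probability at least $1-T^{-3}$, at most $k_0$ dyadic intervals $J\subset\cT$ of each length satisfy both $4\le|J|\le\min J-s$ and $\rho_J>T^{3\eta}\sqrt{|J|}$.
\end{asm}
This asks that the approximation error be of random walk size, except across a change point.

For the next assumption, take a query $t$, an interval $P\subset\cR$ and a positive integer $W$. Cut $P$ from the left into \emph{cells} of length $W$; the last may be shorter. Call a cell \emph{competitive} if it contains an $r$ with
\begin{equation}\label{comp}
H(r,t)\ge\max_{r'\in P}H(r',t)-T^{-3\eta}\sqrt{nW}\,/N_P^p.
\end{equation}

\begin{asm}\label{a3}
There are a constant $c_1>0$ and a nonrandom partition of $\cR$ into at most $k_0+1$ intervals with the following property. If $t\in\cT$, if $P$ lies in one part, if $|P|\le nT^{-c_1\eta}$, and if $W\ge T^{6\eta}$, then the expected number of competitive cells is at most $7$.
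\end{asm}
This asks that the nearly optimal candidates form only a few clusters.

\subsubsection*{Computing the Leaders}
\begin{lem}\label{lem:lead}
Under Assumptions \ref{a1} and \ref{a2}, all leaders can be computed in at most $(k_0+1)LT^{2\eta}$ expected operations.
\end{lem}
\begin{proof}
Consider a pool with $q$ members and a window $J$ with $|J|\ge4$. Windows of length one need only $q$ comparisons. For members $r<r'$, the inequality $V(r')+f_J(r',t)>V(r)+f_J(r,t)$ holds exactly when a certain polynomial in $t$ of degree at most $5$ is positive. The positivity set is a union of at most three intervals, so the leader alternates between $r$ and $r'$ a bounded number of times.

A sequence over $q$ symbols, with no immediate repetition and a bounded number of alternations between any two symbols, has length $\mathcal O(q\log(2q))$. This is a weak form of the bound of Szemer\'edi (1974) on Davenport--Schinzel sequences. Hence the leader has $\mathcal O(q\log T)$ steps on $J$, and the corresponding bound holds for every subset of the pool.

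The integers at which a polynomial of bounded degree is positive can be located in $\mathcal O(\log T)$ operations. Indeed, treating its first difference recursively gives $\mathcal O(1)$ intervals of monotonicity, and we bisect on each. By halving the pool and merging the two step functions, we compute the leader in $\mathcal O(q\log^3T)$ operations.

Next we count the windows of level $j$, on the event in Assumption \ref{a2}. Assign to each window the smallest dyadic interval of length at least $4$ that strictly contains it. That interval meets $\cT$, is not admissible, and is assigned to at most four windows. Among the dyadic intervals of a given length that meet $\cT$, at most two are not contained in $\cT$. At most $w_j+1$ others violate the second condition in \eqref{adm}, and at most $k_0$ violate only the third. So there are $\mathcal O((w_j+k_0)\log T)$ windows.

Let $Q_j$ be the total number of steps of the level $j$ leaders, so that $Q_0\le L$. There are at most $2L/w_{j-1}$ blocks of level $j-1$. Cutting a step function at the window boundaries adds at most one step per window. Thus the pools of level $j$ have total size at most $Q_{j-1}+\mathcal O((k_0+1)bL\log T)$, and $Q_j$ is at most $\mathcal O(\log T)$ times this quantity. The number of levels is bounded, so the total cost is at most $(k_0+1)bL$ times a fixed power of $\log T$.

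On any input the pools of one level have total size at most $L^2$. The exceptional event therefore contributes $\mathcal O(1)$ to the expected cost.
\end{proof}

\subsubsection*{Answering the Queries}
\begin{lem}\label{lem:open}
Under Assumptions \ref{a1} and \ref{a3}, the expected number of blocks of any one level that are opened for query $t$ is
$\mathcal O\bigl((k_0+1+L/n)\,T^{(c_1+13)\eta}\bigr)$.
\end{lem}
\begin{proof}
Let $w$ be the block length. If $w>n$ or $n<T^{c_1\eta}$, then the total number of blocks, which is at most $1+L/w$, already satisfies the bound.

Otherwise refine the partition in Assumption \ref{a3} into at most $k_0+1+2LT^{c_1\eta}/n$ intervals $P$ with $|P|\le nT^{-c_1\eta}$, and take $W=\lceil wT^{13\eta}\rceil$. Suppose that $I$ is opened and that its leader $z$ lies in $P$. Then $N_P\le t-z\le N_I+w\le2N_I$, and so
\[
\Gamma_I(t)\le24b^3\sqrt{nw}\,/N_P^p\le T^{-3\eta}\sqrt{nW}\,/N_P^p.
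\]
By \eqref{opened}, the cell that contains $z$ is competitive. Each cell meets at most $W/w+2$ blocks, and each $P$ has at most $7$ competitive cells in expectation.
\end{proof}

\begin{thm}\label{thm:row}
Under Assumption \ref{a1} the procedure solves the row problem exactly, and for large $T$ it never uses more than $T^3$ operations. If Assumptions \ref{a2} and \ref{a3} also hold, then for large $T$ it uses at most $(k_0+1)LT^{(c_1+15)\eta}$ operations in expectation.
\end{thm}
\begin{proof}
Exactness was shown after Lemma \ref{lem:prune}. On any input the leaders cost $\mathcal O(L^2\log^3T)$ operations, and each query costs $\mathcal O(L\log T)$. Opening one block costs $\mathcal O(b\log T)$. Since $\sum_{t\in\cT}1/n\le\log T$, the bound on the expectation follows from Lemmas \ref{lem:lead} and \ref{lem:open}.
\end{proof}

\section{Certified Pruning and Energy Statistics}\label{sec:energy}
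We now verify Assumptions \ref{a1}--\ref{a3} for the energy statistic under the following model.

\begin{asm}\label{model}
The observations $Z_1,\dots,Z_T\in\mathbb R^d$ are independent, and their distribution changes at most $k_0$ times. There is a constant $\pi_0>0$ such that $\PP(Z_i\in\cdot)\ge\pi_0\,\nu(\cdot)$ for all $i$, where $\nu$ is the uniform distribution on a fixed ball. For every $q\ge1$ there is a constant $M_q$ such that $\E|Z_i|^q\le M_q$ for all $i$.
\end{asm}
The distributions and $k_0$ may depend on $T$, while $d$, $\pi_0$, $\nu$ and the $M_q$ may not. For example, the assumption covers Gaussian observations whose means, covariances and inverse covariances are bounded.

Until Section \ref{sec:alg} we also suppose that
\begin{equation}\label{trunc}
|Z_i|\le T^\eta\quad\text{for all }i.
\end{equation}
This restriction is removed in the proof of Theorem \ref{main}. We call an event \emph{negligible} if its probability is at most $\exp(-c\log^2T)$ for a constant $c>0$. A union of polynomially many such events is negligible.

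\subsection{The Energy Statistic in Hilbert Space}
There is a constant $c_{d,\alpha}$ such that the weight $\omega(\zeta)=c_{d,\alpha}|\zeta|^{-d-\alpha}$ satisfies $\int(1-\cos\ip\zeta z)\,\omega(\zeta)\,d\zeta=|z|^\alpha$ (Sz\'ekely and Rizzo, 2005). Regard the complex valued functions in $L^2(\omega)$ as a real Hilbert space. Let $\varphi(z)$ be the function $\zeta\mapsto e^{i\ip\zeta z}-1$. Then
\[
\|\varphi(z)-\varphi(z')\|^2=2|z-z'|^\alpha,
\]
and \eqref{trunc} gives $\|\varphi(Z_i)\|\le\sqrt2\,T^\eta$. For any fixed $\mu$, the vectors $\psi_i=\varphi(Z_i)-\mu$ satisfy
\begin{equation}\label{hilb}
S(r,t)=\frac{t-r}2\sum_{r<i\le t}\|\psi_i\|^2-\frac12\Bigl\|\sum_{r<i\le t}\psi_i\Bigr\|^2.
\end{equation}

We use two known facts about independent centered vectors $Y_1,\dots,Y_n$ with $\|Y_i\|\le a$.
\begin{enumerate}
\item[(F1)] In any Hilbert space, $\PP\bigl(\|\sum Y_i\|>a\sqrt n\,(1+x)\bigr)\le e^{-x^2/2}$ for $x>0$. This follows from the bounded differences inequality.
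\item[(F2)] In $\mathbb R^q$, for each $x>0$, the sum can be coupled with a centered Gaussian vector $G$ of the same covariance so that
\[
\PP\Bigl(\bigl\|\textstyle\sum Y_i-G\bigr\|>x\Bigr)\le Cq^3\exp\bigl(-x/(Cq^3a)\bigr),
\]
where $C$ is an absolute constant. This is a weak form of the theorem of Zaitsev (1987). The coupling version is stated in Berthet and Mason (2006).
\end{enumerate}

Put $D=\lceil\log^5T\rceil$ and $\sigma=(\log T)^{-8}$. The next lemma says that the embedded observations fluctuate in many common directions.

\begin{lem}\label{lem:spec}
Under Assumption \ref{model}, there is a nonrandom subspace $\cS_0$ of dimension $D+2$ such that the covariance operator of every $\varphi(Z_i)$ dominates $\sigma^2$ times the orthogonal projection onto $\cS_0$.
\end{lem}
\begin{proof}
Let $\Sigma_\nu$ be the covariance operator of $\varphi$ under $\nu$. A variance is the minimum over constants of a mean squared deviation, so the covariance of $\varphi(Z_i)$ dominates $\pi_0\Sigma_\nu$. We have $\Sigma_\nu=AA^*$, where $Ag=\int g\varphi\,d\nu$ acts on the mean zero functions in $L^2(\nu)$. Up to a constant factor, $Ag$ is the Fourier transform $\hat g$ of $g$ extended by zero.

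Place in the ball $D+2$ disjoint translates of a smooth mean zero bump function, scaled to have radius $h$ of order $D^{-1/d}$. Every $g$ in their span satisfies $\|\nabla g\|_2\le Ch^{-1}\|g\|_2$. By Plancherel's identity and Markov's inequality, at least half of the mass of $|\hat g|^2$ lies in $\{|\zeta|\le2C/h\}$. Hence
\[
\|Ag\|^2\ge ch^{d+\alpha}\|g\|_2^2\ge c'D^{-3}\|g\|_2^2.
\]
By the minimax principle, $A^*A$ has $D+2$ eigenvalues that are at least a constant multiple of $D^{-3}$, and so does $\Sigma_\nu$. Let $\cS_0$ be the span of the corresponding eigenvectors of $\Sigma_\nu$, and note that $\sigma^2=o(D^{-3})$.
\end{proof}

\subsection{Interpolating the Statistic}
Fix the pivot $s$. The sum of the distances between $(r,s]$ and $(s,t]$ is
\[
B(r,t)=S(r,t)-S(r,s)-S(s,t)=\sum_{r<i\le s}\bigl(\Lambda_i(t)-\Lambda_i(s)\bigr),\qquad\Lambda_i(t)=\sum_{j\le t}\Delta_{ij}.
\]
Objectives \eqref{obj} and \eqref{kcp} lead respectively to the scores
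\begin{align}
f(r,t)&=R(r,s,t)=\frac1{(t-r)^p}\Bigl[2B(r,t)-\frac{2n}{m-1}S(r,s)-\frac{2m}{n-1}S(s,t)\Bigr],\label{f1}\\
f(r,t)&=-\frac{S(r,t)}{t-r}=\frac{-1}{t-r}\bigl[B(r,t)+S(r,s)+S(s,t)\bigr].\label{f2}
\end{align}
In \eqref{f1} the candidates satisfy $r\le s-2$, and in \eqref{f2} we take $p=1$. The table of all $S(r,t)$ is obtained in $\mathcal O(T^2)$ operations from
\begin{equation}\label{rec}
S(i-1,j)=S(i,j)+S(i-1,j-1)-S(i,j-1)+\Delta_{ij},\qquad i<j.
\end{equation}
After this, either score can be evaluated in $\mathcal O(1)$ operations.

We will use the following estimate twice. Suppose that $|M(r+1)-M(r)|\le\rho$ and $|M(r)|\le(t-r)\rho$ on an interval $I$. Then
\begin{equation}\label{lip}
\Bigl|\frac{M(r)}{(t-r)^p}-\frac{M(r')}{(t-r')^p}\Bigr|\le\frac{3\rho\,|r-r'|}{N_I^p},\qquad r,r'\in I.
\end{equation}
Indeed, with $l=t-r$ we have $(l-1)^{-p}-l^{-p}\le(p/l)(l-1)^{-p}$. So the step from $r$ to $r+1$ changes the ratio by at most $(1+p)\rho/(l-1)^p$.

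Let $J\subset\cT$ be dyadic with $|J|\ge4$. Let $\tilde\Lambda_i$ and $\tilde B(r,\cdot)$ be the linear interpolants of $\Lambda_i$ and $B(r,\cdot)$ at the endpoints of $J$. Let $\tilde S$ be the quadratic interpolant of $S(s,\cdot)$ at the endpoints and at $\min J+|J|/2$. Define $f_J$ by substituting $\tilde B(r,t)$ and $\tilde S(t)$ for $B(r,t)$ and $S(s,t)$ in \eqref{f1} or \eqref{f2}, and put
\begin{equation}\label{rho}
\rho_J=2\max_{i\le\min J,\ t\in J}|\Lambda_i(t)-\tilde\Lambda_i(t)|+2\max_{t\in J}\frac{|S(s,t)-\tilde S(t)|}{t-s-1}.
\end{equation}
The first maximum does not depend on $s$. We tabulate it once, for all dyadic $J$, in $\mathcal O(T^2\log T)$ operations.

\begin{prop}\label{p1}
Given these tables, both scores satisfy Assumption \ref{a1} on every input.
\end{prop}
\begin{proof}
The form of $f_J$ and the operation counts follow from the definitions. Fix $t\in J$ and let $M(r)=(t-r)^p(f-f_J)(r,t)$. For the two scores, $M(r)$ equals respectively
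\[
2\sum_{r<i\le s}(\Lambda_i-\tilde\Lambda_i)(t)-\frac{2m}{n-1}\bigl(S(s,t)-\tilde S(t)\bigr)
\quad\text{and}\quad
-\sum_{r<i\le s}(\Lambda_i-\tilde\Lambda_i)(t)-\bigl(S(s,t)-\tilde S(t)\bigr).
\]
In both cases \eqref{lip} applies with $\rho=\rho_J$.
\end{proof}

\begin{prop}\label{p2}
Under Assumption \ref{model} and \eqref{trunc}, both scores satisfy Assumption \ref{a2}.
\end{prop}
\begin{proof}
Let $t_0=\min J$ and $v=|J|\le t_0-s$. For all but at most $k_0$ intervals $J$ of each length, the observations indexed by $J$ are identically distributed. Consider such a $J$. The distances lie in $[0,4T^{2\eta}]$. Put $e=4T^{2\eta}\sqrt v\log T$.

The following two statements hold for all $t\in J$, outside a negligible event. For each $i\le t_0$, the sum $\Lambda_i(t)-\Lambda_i(t_0)$ is within $e$ of its conditional mean given $Z_i$, by Hoeffding's inequality. That mean is linear in $t$. Also, $S(t_0,t)$ is within $ve$ of its mean, by the bounded differences inequality. That mean is quadratic in $t$. Since
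\[
S(s,t)=S(s,t_0)+\sum_{s<i\le t_0}\bigl(\Lambda_i(t)-\Lambda_i(t_0)\bigr)+S(t_0,t),
\]
the function $S(s,\cdot)$ is within $2(t_0-s)e$ of a quadratic on $J$.

The two interpolation operators reproduce linear and quadratic polynomials respectively. Their supremum norms are bounded by an absolute constant, because the nodes are at least $v/4$ apart. As $t-s-1\ge(t_0-s)/2$, we obtain $\rho_J=\mathcal O(e)\le T^{3\eta}\sqrt v$. A union bound over $J$ completes the proof.
\end{proof}

\subsection{Near Ties}
We first construct the separating hyperplanes mentioned in the introduction.

\begin{lem}\label{lem:expose}
Let $P\subset[0,T]$ be an interval, cut into cells of length $W\ge T^{6\eta}$. For $\min P<i\le\max P$, let $\xi_i$ be independent centered vectors in $\mathbb R^D$ with identity covariance and $\|\xi_i\|\le T^{2\eta}$. Put $X_r=\sum_{r<i\le\max P}\xi_i$. Outside a negligible event, every cell $O$ has a vector $u$ with $\|u\|\le\log^4T$ such that
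\[
\ip u{X_r-X_{r'}}\ge\sqrt{|r-r'|}
\]
for all $r\in O$ and all $r'\in P$ at distance at least $W$ from $O$.
\end{lem}
\begin{proof}
For an interval $A$ write $\xi(A)=\sum_{i\in A}\xi_i$ and $|A|_+=\max(|A|,W)$. Apply (F2) with $x=T^{3\eta}\le\sqrt W$, together with the concentration of the Gaussian norm. Outside a negligible event, every interval satisfies
\begin{equation}\label{norm}
\Bigl|\,\|\xi(A)\|-\sqrt{D|A|}\,\Bigr|\le\tfrac12\sqrt{D|A|_+}.
\end{equation}
For disjoint $A$ and $A'$, apply Bernstein's inequality conditionally on $\xi(A)$. Outside a negligible event it gives $|\ip{\xi(A)}{\xi(A')}|\le\|\xi(A)\|\sqrt{|A'|_+}\log T$. Hence
\begin{equation}\label{orth}
|\ip{\xi(A)}{\xi(A')}|\le2\log T\sqrt{D|A|_+|A'|_+}.
\end{equation}

Let $O=[o_1,o_2]$. To the right of $O$ lay down consecutive intervals $(o_2,o_2+W]$, $(o_2+W,o_2+3W],\dots$ of lengths $W,2W,4W,\dots$. Keep those that lie in $(\min P,\max P]$, and call this family $\mathcal F_+$. Define $\mathcal F_-$ in the same way on the left, starting with $(o_1-W,o_1]$. Set
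\[
u=\sum_{F\in\mathcal F_+}\frac{\xi(F)}{\sqrt{|F|}}-\sum_{F\in\mathcal F_-}\frac{\xi(F)}{\sqrt{|F|}}.
\]
There are at most $4\log T$ terms, so $\|u\|\le8\sqrt D\log T\le\log^4T$.

Suppose that $r\in O$ and $r'\ge o_2+W$. Put $A=(r,r']$, so that $X_r-X_{r'}=\xi(A)$ and $|A|\ge W$. For $F$ in either family,
\[
\ip{\xi(F)}{\xi(A)}=\|\xi(F\cap A)\|^2+\ip{\xi(F\setminus A)}{\xi(F\cap A)}+\ip{\xi(F)}{\xi(A\setminus F)}.
\]
The set $F\setminus A$ is an interval, and $A\setminus F$ consists of at most two intervals. By \eqref{orth}, the last two terms total at most $6\log T\sqrt{D|F||A|}$ in absolute value. The first term vanishes for $F\in\mathcal F_-$. The longest $F\in\mathcal F_+$ contained in $A$ has $|F|\ge|A|/4$, and \eqref{norm} gives $\|\xi(F)\|^2\ge D|F|/4$. Therefore
\[
\ip u{\xi(A)}\ge\Bigl(\frac D8-24\sqrt D\log^2T\Bigr)\sqrt{|A|}\ge\sqrt{|A|}.
\]
If $r'\le o_1-W$, then $X_r-X_{r'}=-\xi((r',r])$, and the argument is symmetric.
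\end{proof}

\begin{prop}\label{p3}
Let the offsets $V(r)$ be arbitrary measurable functions of $Z_1,\dots,Z_s$. Under Assumption \ref{model} and \eqref{trunc}, both scores satisfy Assumption \ref{a3}, with $c_1$ depending only on $d$ and $\alpha$.
\end{prop}
\begin{proof}
Partition $\cR$ at the true change points. Fix $t$, $P$ and $W$ as in Assumption \ref{a3}, so that the $Z_i$ with $\min P<i\le\max P$ are identically distributed. The constant $c_1\ge16$ is chosen in Step 2. Write $N=N_P$. For $r,r'\in P$ write $\ell=|r-r'|$, so that $\ell\le nT^{-c_1\eta}$. We refer to $Z_1,\dots,Z_s$ as the past.

\medskip\noindent\emph{Step 1: linearization.}
Take $\mu=n^{-1}\sum_{s<j\le t}\E\varphi(Z_j)$ in \eqref{hilb}, so that $\|\psi_i\|\le3T^\eta$. Put
\[
x_r=\sum_{r<i\le s}\psi_i,\qquad\bar x_r=x_r-\E x_r,\qquad y=\sum_{s<j\le t}\psi_j=\sum_{s<j\le t}\bigl(\varphi(Z_j)-\E\varphi(Z_j)\bigr).
\]
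By (F1), outside a negligible event,
\begin{equation}\label{sizes}
\|y\|\le T^{2\eta}\sqrt n,\qquad\|\bar x_r\|\le T^{2\eta}\sqrt{s-r},\qquad\|\bar x_r-\bar x_{r'}\|\le T^{2\eta}\sqrt\ell\qquad(r,r'\in P).
\end{equation}
Let $\lambda_r=(N/(t-r))^p$. Substituting \eqref{hilb} into the score gives
\begin{equation}\label{lin}
N^pH(r,t)=U(r)+\ip{a_r}y+\lambda_rM(r)+U',\qquad a_r=-\theta\lambda_rx_r,
\end{equation}
where $U(r)$ is a function of the past and $U'$ does not depend on $r$. For \eqref{f1},
\[
\theta=2,\qquad M(r)=\frac m{n-1}\Bigl(\|y\|^2-\sum_{s<j\le t}\|\psi_j\|^2\Bigr).
\]
For \eqref{f2}, $\theta=-1$ and $M(r)=\|y\|^2/2$. In both cases \eqref{sizes} allows us to apply \eqref{lip} with $\rho=2T^{4\eta}$, so
\begin{equation}\label{Mlip}
|\lambda_rM(r)-\lambda_{r'}M(r')|\le6T^{4\eta}\ell.
\end{equation}

On $P$ we have $n\le N\le t-r\le2N$. Thus $\frac14\le\lambda_r\le1$ and $|\lambda_r-\lambda_{r'}|\le2\ell/N$, which gives
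\begin{equation}\label{alip}
\|a_r-a_{r'}\|\le30T^\eta\ell.
\end{equation}
The mean $\E x_r$ is an affine function of $r\in P$. So these means span a nonrandom subspace $\cM$ of dimension at most $2$, and
\begin{equation}\label{adec}
a_r-a_{r'}\ \in\ -\theta\lambda_{r'}(\bar x_r-\bar x_{r'})+e_{r,r'}+\cM,\qquad e_{r,r'}=-\theta(\lambda_r-\lambda_{r'})\bar x_r.
\end{equation}
By \eqref{sizes}, $\|e_{r,r'}\|\le6T^{2\eta}\ell/\sqrt n\le T^{-\eta}\sqrt\ell$.

\medskip\noindent\emph{Step 2: Gaussian approximation.}
Choose a net of the ball $\{|z|\le T^\eta\}$ whose image under $\varphi$ comes within $T^{-7\eta}$ of $\varphi(z)$ for every $z$ in the ball. A mesh of order $T^{-14\eta/\alpha}$ suffices. Let $\cS$ be the span of this image, of $\cM$, and of $\cS_0$. Then $\dim\cS\le T^{c_0\eta}$ for some $c_0=c_0(d,\alpha)$. Set $c_1=6c_0+16$.

Write $y=y'+y''$, with $y'\in\cS$ and $y''\perp\cS$. By (F1) and (F2), there is a centered Gaussian vector $G\in\cS$, with the same covariance as $y'$, such that outside a negligible event
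\[
\|y''\|\le T^{-6\eta}\sqrt n,\qquad\|y'-G\|\le T^{(3c_0+2)\eta}.
\]
We construct $G$ from $y'$ and independent randomization, so that it is independent of the past. We bound the contribution of $y'-G$ by \eqref{alip}. Since $y''\perp\cM$, we bound that of $y''$ by \eqref{adec} and \eqref{sizes}. This gives
\[
|\ip{a_r-a_{r'}}{y-G}|\le30T^{(3c_0+3)\eta}\ell+3T^{-4\eta}\sqrt{n\ell}.
\]
As $\ell\le T^{-(3c_0+8)\eta}\sqrt{n\ell}$, this bound and the bound in \eqref{Mlip} are each at most $T^{-3\eta}\sqrt{n\ell}$.

For $g\in\cS$ put $\Phi_g(r)=U(r)+\ip{a_r}g$. Call $r'\in P$ \emph{far} from a cell $O$ if its distance from $O$ is at least $W$. Define
\[
\mathcal A_O=\Bigl\{g\in\cS:\ \text{some }r\in O\text{ has }\Phi_g(r')-\Phi_g(r)\le T^{-2\eta}\sqrt{n|r-r'|}\ \text{ for all }r'\text{ far from }O\Bigr\}.
\]
This set is determined by the past. Combining \eqref{comp}, \eqref{lin} and the bounds above, we see that outside a negligible event, $G\in\mathcal A_O$ for every competitive cell $O$.

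\medskip\noindent\emph{Step 3: a shift that favors a given cell.}
Choose a nonrandom subspace $\cS'\subset\cS_0$ of dimension $D$ that is orthogonal to $\cM$. For $\min P<i\le\max P$, project $\varphi(Z_i)-\E\varphi(Z_i)$ onto $\cS'$. By Lemma \ref{lem:spec}, the common covariance $\Sigma$ of these projections has all its eigenvalues at least $\sigma^2$. Multiplying the projections by $\Sigma^{-1/2}$ gives vectors $\xi_i$ with identity covariance and $\|\xi_i\|\le3T^\eta/\sigma\le T^{2\eta}$.

Condition on a past for which the conclusion of Lemma \ref{lem:expose} and the last two bounds in \eqref{sizes} hold. For a cell $O$, let $u$ be the vector given by that lemma, and put
\[
h_O=-\operatorname{sign}(\theta)\,T^{-\eta}\sqrt n\;\Sigma^{-1/2}u\ \in\ \cS'.
\]
Then $h_O\perp\cM$ and $\|h_O\|\le T^{-\eta}\sqrt n\log^{12}T$. For $r\in O$ and $r'$ far from $O$, \eqref{adec} yields
\[
\ip{a_r-a_{r'}}{h_O}\ge T^{-\eta}\sqrt{n\ell}\,\Bigl(\frac14-T^{-\eta}\log^{12}T\Bigr)>T^{-2\eta}\sqrt{n\ell}.
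\]
Consequently, if $g\in\mathcal A_O+h_O$, then no maximizer of $\Phi_g$ over $P$ is far from $O$. A point of $P$ is far from all but at most three cells. So every $g$ lies in at most three of the sets $\mathcal A_O+h_O$.

\medskip\noindent\emph{Step 4: the cost of the shift.}
By Lemma \ref{lem:spec}, $G$ has the law of $G'+\sigma\sqrt n\,\gamma$. Here $\gamma$ is standard Gaussian in $\cS_0$, and $G'$ is an independent Gaussian vector. The vector $h=h_O/(\sigma\sqrt n)\in\cS_0$ has norm at most $T^{-\eta}\log^{20}T$. Outside a negligible event $\ip\gamma h\le\|h\|\log T$, and then the standard Gaussian density at $\gamma+h$ is at least half of its value at $\gamma$. Hence, given the past,
\[
\PP(G\in\mathcal A_O)\le2\,\PP(G\in\mathcal A_O+h_O)+\exp(-c\log^2T).
\]
By Step 3, the sum of the right side over all cells is at most $6+o(1)$. There are at most $T$ cells, so the negligible events add $o(1)$ to the expected number of competitive cells.
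\end{proof}

\subsection{The Exact Algorithm}\label{sec:alg}
\begin{thm}\label{main}
Fix $d\ge1$, $\alpha\in(0,2)$, $p\in\{1,2\}$ and $\varepsilon>0$. There are deterministic algorithms with the following properties.
\begin{enumerate}
\item[(a)] On every input and for every $\delta\ge2$, the first returns a maximizer of \eqref{obj} for each feasible $k\le K$. Under Assumption \ref{model}, its expected number of operations is $\mathcal O((k_0+1)KT^{2+\varepsilon})$.
\item[(b)] On every input and for every minimum segment length $\delta\ge1$, the second returns a minimizer of \eqref{kcp} for each feasible $k\le K$. Under Assumption \ref{model}, its expected number of operations is $\mathcal O(T^2\log T+(k_0+1)KT^{1+\varepsilon})$.
\end{enumerate}
The implied constants depend only on $\varepsilon$, $d$, $\alpha$, $\pi_0$, $\nu$ and the $M_q$. The algorithms use the data only through the $\Delta_{ij}$, and need no knowledge of $k_0$ or of the distributions.
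\end{thm}
\begin{proof}
Choose $\eta\in(0,1)$ with $(c_1+16)\eta\le\varepsilon$, and compute the tables in $\mathcal O(T^2\log T)$ operations. Bounded values of $T$ are absorbed in the constants.

Consider a row problem with score \eqref{f1} or \eqref{f2} whose offsets are functions of $Z_1,\dots,Z_s$. By Proposition \ref{p1} and Theorem \ref{thm:row}, it is solved exactly on every input. Markov's inequality with $q=\lceil4/\eta\rceil$ shows that \eqref{trunc} fails with probability $\mathcal O(T^{-3})$. This event contributes $\mathcal O(1)$ to the expected cost. Conditionally on \eqref{trunc}, the observations are still independent and, for large $T$, still satisfy Assumption \ref{model}. By Propositions \ref{p2} and \ref{p3} and Theorem \ref{thm:row}, the expected cost of the row problem is
\[
\mathcal O\bigl((k_0+1)LT^{(c_1+15)\eta}\bigr).
\]

(a) For each $k$ and $s$, recursion \eqref{dp} is a row problem with score \eqref{f1} and $L\le T$. Its offsets $V_{k-1}(r,s)$ depend only on $Z_1,\dots,Z_s$. There are at most $KT$ such problems, and the optimal segmentations are recovered by backtracking.

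(b) The negated optimal costs satisfy $F_0(t)=-S(0,t)/t$ and
\[
F_k(t)=\max_{k\delta\le r\le t-\delta}\ F_{k-1}(r)-\frac{S(r,t)}{t-r}.
\]
Evaluate the candidate $r=t-\delta$ directly. Every pair with $r<t-\delta$ determines a unique dyadic interval that has $r$ in its left half and $t-\delta$ in its right half. The pairs that belong to one dyadic interval form a row problem with score \eqref{f2}. Its pivot $s$ is the largest point of the left half, so $t\ge s+2$ and the offsets depend only on $Z_1,\dots,Z_s$. For each $k$, the sizes $L$ of these problems sum to $\mathcal O(T\log T)$.
\end{proof}

\section{Arbitrary Data}\label{sec:hard}
Theorem \ref{main} uses the distribution of the data only to bound the running time. We now show that a similar bound for all Euclidean distance matrices would give a nearly quadratic algorithm for the maximum weight triangle problem.

\begin{thm}\label{hard}
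Fix $\alpha\in(0,2)$ and $p\in\{1,2\}$. Let $A^1,A^2,A^3$ be $q\times q$ matrices with entries in $\{0,\dots,U\}$, where $q\ge2$ and $U\ge1$, and put $T=12q$. Using $\mathcal O(q^2)$ operations on numbers with $\mathcal O(\log(qU))$ bits, one can compute the matrix $(\Delta_{ij})$ of a series $Z_1,\dots,Z_T\in\mathbb R^T$ with the following property. For any $2\le\delta\le q$, from any maximizer of \eqref{obj} with $k=5$ one can read off a triple $(a,b,c)$ that maximizes $A^1_{ab}+A^2_{ac}+A^3_{bc}$.
\end{thm}
\begin{proof}
Put $\beta(r,t)=2S(r,t)/(t-r-1)$ and $\kappa(l)=(l-1)/l^p$. Then $1/(2T)\le\kappa(l)\le1$ for $2\le l\le T$. Formula \eqref{f1} can be rewritten as
\begin{equation}\label{beta}
R(r,s,t)=\kappa(t-r)\bigl[\beta(r,t)-\beta(r,s)-\beta(s,t)\bigr].
\end{equation}

We first show that $\beta$ can be perturbed in any direction. Let $g(r,t)$ be any function of the pairs with $t-r\ge2$. Put $F(r,t)=(t-r-1)g(r,t)/2$ for these pairs, and $F(r,t)=0$ for $t-r\le1$. For $i<j$ define
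\[
\Delta_{ij}=1+\epsilon\bigl[F(i-1,j)-F(i,j)-F(i-1,j-1)+F(i,j-1)\bigr].
\]
By \eqref{rec}, $S(r,t)=\binom{t-r}2+\epsilon F(r,t)$, and so $\beta(r,t)=t-r+\epsilon g(r,t)$. Choose $\epsilon>0$ so small that $|\Delta_{ij}^{2/\alpha}-1|\le1/T$ for all $i<j$. The symmetric matrix with diagonal entries $1/2$ and off-diagonal entries $(1-\Delta_{ij}^{2/\alpha})/2$ is then diagonally dominant. It is therefore the Gram matrix of points $Z_i\in\mathbb R^T$, and these satisfy $|Z_i-Z_j|^\alpha=\Delta_{ij}$. By \eqref{beta}, the objective with $k=5$ is $\epsilon$ times
\begin{equation}\label{gobj}
\sum_{j=1}^5\kappa(\tau_{j+1}-\tau_{j-1})\bigl[g(\tau_{j-1},\tau_{j+1})-g(\tau_{j-1},\tau_j)-g(\tau_j,\tau_{j+1})\bigr].
\end{equation}

Now define zones $I_0=\{0\}$, $I_6=\{T\}$, and $I_j=\{2jq+a:1\le a\le q\}$ for $1\le j\le5$. The point $2jq+a$ has label $a$. Let $C_1=8TU$ and $C_2=C_1+5U$. Call $(r,t)\in I_{j-1}\times I_{j+1}$ a skip pair, and for such a pair set
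\[
g(r,t)=(C_2+e_j)/\kappa(t-r).
\]
Here $e_1=e_5=0$, and for $j=2,3,4$ the number $e_j$ is the entry of $A^{j-1}$ indexed by the labels of $r$ and $t$. Set $g(r,t)=C_1$ if $(r,t)$ lies in $I_1\times I_2$ or $I_4\times I_5$ and its two labels differ. Set $g=0$ on all other pairs. The values of $2F$ are integers of size polynomial in $qU$, so $1/\epsilon$ can be taken to be such an integer too.

Suppose that $\tau_j\in I_j$ for all $j$, and that $\tau_1,\dots,\tau_5$ have labels $a,a,b,c,c$. This segmentation has gaps of at least $q$, and \eqref{gobj} equals $5C_2+A^1_{ab}+A^2_{ac}+A^3_{bc}$. It remains to show that every other segmentation has value less than $5C_2$.

Since $g\ge0$, the $j$th term of \eqref{gobj} is at most $C_2+U$ if $(\tau_{j-1},\tau_{j+1})$ is a skip pair, and at most $C_1$ otherwise. If one of the five pairs is not a skip pair, the total is at most $4C_2+4U+C_1<5C_2$. If all five are skip pairs, then $\tau_2\in I_2$ and $\tau_4\in I_4$. Moreover $\tau_1,\tau_3,\tau_5$ lie in zones $I_i,I_{i+2},I_{i+4}$, and $0<\tau_1<\tau_5<T$ forces $i=1$. If the labels of $\tau_1,\tau_2$, or those of $\tau_4,\tau_5$, then differ, the total is at most $5C_2+3U-C_1/(2T)<5C_2$.
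\end{proof}

Thus an algorithm that solved \eqref{obj} with $k=5$ in time $T^{2+\varepsilon}$, from any Euclidean distance matrix, would find maximum weight triangles in time $\mathcal O(q^{2+\varepsilon})$. By the reduction of Vassilevska Williams and Williams (2018), it would also solve the all pairs shortest paths problem with polynomially bounded integer weights in time $q^{8/3+\varepsilon/3}$, up to logarithmic factors.

\section{Conclusion}\label{sec:concl}
We have given an exact search for sums of energy divergences between adjacent segments. It needs neither an incomplete statistic nor a pruning rule that can err. Under Assumption \ref{model}, with $k_0=T^{o(1)}$, it lowers the expected cost for each number of change points from $T^3$ to $T^{2+\varepsilon}$. In the same setting it computes the solutions of \eqref{kcp} for all $k<T$ in $\mathcal O(T^{2+\varepsilon})$ expected operations. Both results rest on Proposition \ref{p3}, which controls near ties for arbitrary offsets determined by the past.

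The results have several limits. They concern computation only, and say nothing about the statistical consistency of the optimizers. The bounds are asymptotic, their constants are large, and we report no experiments. The running time analysis does not cover heavy tailed or discrete observations, although the output remains exact for them. Finally, Theorem \ref{hard} uses a dimension that grows with $T$, so the worst case complexity of \eqref{obj} in fixed dimension remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S., Celisse, A., and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{Journal of Machine Learning Research}, 20.

Basch, J., Guibas, L. J., and Hershberger, J. (1999). Data structures for mobile data. \emph{Journal of Algorithms}, 31.

Beier, R., and V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35.

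Berthet, P., and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In \emph{High Dimensional Probability}, IMS Lecture Notes--Monograph Series 51.

Celisse, A., Marot, G., Pierre-Jean, M., and Rigaill, G. (2018). New efficient algorithms for multiple change-point detection with reproducing kernels. \emph{Computational Statistics and Data Analysis}, 128.

Eldan, R. (2014). Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 50.

Jackson, B., Scargle, J. D., et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters}, 12.

James, N. A., and Matteson, D. S. (2015). Change points via probabilistically pruned objectives. arXiv:1505.04302.

Killick, R., Fearnhead, P., and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. \emph{Journal of the American Statistical Association}, 107.

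Matteson, D. S., and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{Journal of the American Statistical Association}, 109.

Pishchagina, L., Rigaill, G., and Runge, V. (2023). Geometric-based pruning rules for change point detection in multiple independent time series. arXiv:2306.09555.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. \emph{Journal de la Soci\'et\'e Fran\c caise de Statistique}, 156.

Runge, V., Truong, C., and Quern\'e, S. (2025). DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics}, 41.

Serre, A., Ch\'etelat, D., and Lodi, A. (2020). Change point detection by cross-entropy maximization. arXiv:2009.01358.

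Sharir, M., and Agarwal, P. K. (1995). \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press.

Sz\'ekely, G. J., and Rizzo, M. L. (2005). Hierarchical clustering via joint between-within distances: extending Ward's minimum variance method. \emph{Journal of Classification}, 22.

Szemer\'edi, E. (1974). On a problem of Davenport and Schinzel. \emph{Acta Arithmetica}, 25.

Tikhomirov, K., and Youssef, P. (2017). When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? \emph{Annals of Probability}, 45.

Vassilevska Williams, V., and Williams, R. R. (2018). Subcubic equivalences between path, matrix, and triangle problems. \emph{Journal of the ACM}, 65.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields}, 74.

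Zhang, W., James, N. A., and Matteson, D. S. (2017). Pruning and nonparametric multiple change point detection. arXiv:1709.06421.

\endgroup
\end{document}
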